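# Online Quantile Summaries: A Short Proof of the Greenwald–Khanna Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a rank $r$, an $\epsilon$-approximate quantile summary of $n$ observations must return an observation whose rank is within $\epsilon n$ of $r$. Greenwald and Khanna showed that such a summary can be maintained deterministically in $O(\frac1\epsilon\log(\epsilon n))$ space, in one pass and without knowing $n$ in advance.

We give a short, self-contained proof of this theorem by means of a simpler algorithm. Each stored value carries only a weight and an arrival time, and there is one merging rule. The analysis has one lemma for precision and one for space. For $0<\epsilon\le 1$ and every $n$, the summary has at most $1+\frac2\epsilon\log_2(1+\epsilon n)$ tuples. For $n\ge 1/\epsilon$, this is below the original bound of $\frac{11}{2\epsilon}\log_2(2\epsilon n)$.

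## 1. INTRODUCTION

We consider how to summarize a long sequence, read once, so that all of its quantiles can be estimated from a few stored elements. The basic deterministic result is due to Greenwald and Khanna [3], whose summary holds at most $\frac{11}{2\epsilon}\log(2\epsilon n)$ tuples after $n$ observations. (Logarithms are to base 2 unless another base is shown.) Their algorithm and its analysis are intricate, and our aim is to obtain the same guarantee with as little machinery as possible.

### 1.1 Requirements on a Quantile Summary

Database systems use quantiles to estimate the selectivity of queries and to divide data evenly among processors. They often control neither the order nor the amount of the data. We therefore keep all the requirements of [3]:

1. The precision $\epsilon n$ is guaranteed deterministically, for every rank and at every time.
2. Nothing is assumed about the order, distribution or length of the input, and observations are only compared with one another.
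3. The input is read once.
4. The space bound holds throughout the computation.

### 1.2 Previous Work

Munro and Paterson [9] showed that exact selection in one pass needs linear space. Manku, Rajagopalan and Lindsay [8] obtained $\epsilon$-approximate summaries in $O(\frac1\epsilon\log^2(\epsilon n))$ space when $n$ is known. Greenwald and Khanna [3] removed one logarithm and the need to know $n$. Cormode and Veselý [2] proved their bound asymptotically optimal for deterministic comparison-based summaries. Less space suffices if one allows randomization [6] or exploits integer inputs [5].

The proof in [3] maintains lower and upper bounds on the rank of each stored value. It groups the tuples into bands, arranges them in a tree, and counts several kinds of tuples within each band. Assadi, Joshi, Prabhu and Shah [1] dispensed with the tree, while keeping the rank bounds and the bands.

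The closest work, and the simplest earlier proof we know, is that of Gribelyuk, Sawettamalya, Wu and Yu [4]. They combine the summary of [3] with its mirror image and store $(2+o(1))\frac1\epsilon\log(\epsilon n)$ elements. As we recall it, their algorithm merges a value into an older neighbor on either side and keeps rank bookkeeping for both directions. Its space is bounded by a potential function that discounts observations by age. We have not rechecked these details against their full text.

We borrow three ideas. Merging into an older neighbor on either side, which makes bands unnecessary, should be credited to [4]. Letting a tuple cover the observations merged into it comes from [3]. Comparing a counter with $\epsilon$ times its age, and bounding the earlier error by $\epsilon$ times its arrival time, is how Manku and Motwani's Lossy Counting [7] estimates frequencies.

### 1.3 Our Results

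We prove that, for $0<\epsilon\le1$, the requirements above can be met with at most $1+\frac2\epsilon\log(1+\epsilon n)$ tuples of three fields each. For $n\ge1/\epsilon$, this gives the bound of [3] with $11/2$ replaced by $3$. For $n<1/\epsilon$, answers must be exact, so any summary that answers with stored observations needs all $n$ of them, and ours stores no more.

Like [1] and [4], we simplify the algorithm together with the proof. We make no claim about the particular COMPRESS routine of [3].

The simplification comes from *keeping no rank bounds at all*. The analysis places the observations in an imaginary line, which is nearly sorted and is never rearranged. Each stored value answers for a block of that line. Two facts then give the theorem.

* **Precision.** A value that arrives at time $b$ is placed within $\epsilon b$ of its true rank, and this displacement does not change while the value is stored. Its block extends at most $\epsilon(n-b)$ from it. The two errors add up to $\epsilon n$.
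* **Space.** Split the tuples into adjacent pairs. A pair that cannot be merged weighs more than $\epsilon$ times all younger pairs together, so the total weight grows geometrically with the number of pairs.

The proof needs no bands, tree, mirrored representation or potential function, and it uses no earlier result.

## 2. THE NEW ALGORITHM

Fix $0<\epsilon\le1$. The observations $x_1,x_2,\dots$ come from a totally ordered set, and $x_n$ arrives at time $n$. We order equal observations by arrival time, and so may treat all observations as distinct. Let $\mathrm{rank}_n(v)$ be the number of observations among $x_1,\dots,x_n$ that are at most $v$.

### 2.1 The Summary Data Structure

The summary is a list of tuples $t_i=(v_i,w_i,b_i)$, for $1\le i\le s$, with $v_1<\dots<v_s$. The *value* $v_i$ is an observation, the *weight* $w_i$ is a positive integer, and the *birth time* $b_i$ is the time at which $v_i$ arrived. We write $\mathsf S(n)$ for the summary after $x_n$ has been processed. Its weights sum to $n$.

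Two adjacent tuples $(v,w,b)$ and $(v',w',b')$ are *mergeable* at time $n$ if

$$w+w'\;\le\;1+\epsilon\,\bigl(n-\min(b,b')\bigr).\tag{1}$$

### 2.2 Operations

#### 2.2.1 External Operations

**QUANTILE($\phi$).** For $0<\phi\le1$, let $r=\lceil\phi n\rceil$. Return $v_i$ for the least $i$ with $w_1+\dots+w_i\ge r$.

**INSERT($x_n$).** Add the tuple $(x_n,1,n)$ at its sorted place in the list.

#### 2.2.2 Internal Operations

**MERGE($t_i,t_{i+1}$).** Delete the tuple that was born later, and add its weight to the other.

Figure 1 gives the whole algorithm. The summary is initially empty, and mergeable pairs may be chosen in any order.

```
To process observation x_n:
    INSERT(x_n)
    while some adjacent tuples t_i, t_{i+1} are mergeable do
        MERGE(t_i, t_{i+1})
```

**Figure 1: The algorithm.**

### 2.3 Analysis

For the analysis only, we arrange $x_1,\dots,x_n$ in a *line* $\mathsf L(n)$. The line is cut into consecutive *blocks*, one for each tuple, in the order of the tuples. When INSERT adds a tuple, we put the new observation at the corresponding place in the line, as a block by itself. When MERGE combines two tuples, we erase the boundary between their blocks and move nothing. Let $\mathrm{pos}_n(v)\in\{1,\dots,n\}$ be the position of $v$ in $\mathsf L(n)$.

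**PROPOSITION 1.** *For every tuple $(v,w,b)$ of $\mathsf S(n)$:*

*(i) its block has $w$ members, and the first of them to arrive was $v$;*

*(ii) $w\le1+\epsilon(n-b)$.*

PROOF. Both statements hold for a newly inserted tuple. A merge unites two blocks, adds their weights and keeps the earlier value, so it preserves (i). Condition (1) is exactly (ii) for the merged tuple. Increasing $n$ only weakens (ii). □

By (i), a query for rank $r$ returns the value whose block contains position $r$. The first lemma shows that this answer is precise enough.

**LEMMA 1.** *If position $r$ of $\mathsf L(n)$ lies in the block of $(v,w,b)$, then $|\mathrm{rank}_n(v)-r|\le\epsilon n$.*

PROOF. We use strong induction on $n$. Let $q=\mathrm{pos}_b(v)$ be the position at which $v$ was inserted. We first show that

$$q-\epsilon b\;\le\;\mathrm{rank}_b(v)\;\le\;q+\epsilon b.\tag{2}$$

The lower bound is trivial if $q=1$. Otherwise, position $q-1$ of $\mathsf L(b-1)$ lies in the block of a stored value $u<v$, and the lemma at time $b-1$ gives

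$$\mathrm{rank}_b(v)\ge\mathrm{rank}_{b-1}(u)+1\ge q-\epsilon b.$$

The upper bound is trivial if $q=b$. Otherwise, position $q$ of $\mathsf L(b-1)$ lies in the block of a stored value $u'>v$, and likewise

$$\mathrm{rank}_b(v)\le\mathrm{rank}_{b-1}(u')\le q+\epsilon b.$$

The value $v$ has been stored ever since time $b$. Each later observation was therefore placed before the block of $v$ if it was smaller than $v$, and after that block otherwise. In the first case it raised both the rank and the position of $v$ by one. In the second it changed neither. So (2) gives

$$|\mathrm{rank}_n(v)-\mathrm{pos}_n(v)|\le\epsilon b.$$

Finally, $r$ and $\mathrm{pos}_n(v)$ lie in the same block, so Proposition 1 gives

$$|\mathrm{pos}_n(v)-r|\le w-1\le\epsilon(n-b).$$

Adding the last two inequalities proves the lemma. □

**LEMMA 2.** *If no two adjacent tuples are mergeable at time $n$, then $s\le1+2\log_{1+\epsilon}(1+\epsilon n)$.*

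PROOF. Form the $k=\lfloor s/2\rfloor$ disjoint pairs $(t_1,t_2),(t_3,t_4),\dots$, and give each pair the earlier of its two birth times. Renumber the pairs so that these times are $c_1>c_2>\dots>c_k$. Let $W_j$ be the total weight of the first $j$ pairs, with $W_0=0$.

By Proposition 1(i), the blocks of the first $j-1$ pairs hold $W_{j-1}$ observations, all of which arrived after time $c_j$. Hence $W_{j-1}\le n-c_j$. Since pair $j$ violates (1),

$$W_j-W_{j-1}\;>\;1+\epsilon(n-c_j)\;\ge\;1+\epsilon W_{j-1}.$$

This rearranges to $1+\epsilon W_j>(1+\epsilon)(1+\epsilon W_{j-1})$. Therefore

$$(1+\epsilon)^k\le1+\epsilon W_k\le1+\epsilon n,$$

and the lemma follows from $s\le2k+1$. □

**THEOREM 1.** *Let $0<\epsilon\le1$. For every input sequence and every $n\ge1$, $\mathsf S(n)$ is an $\epsilon$-approximate quantile summary of $x_1,\dots,x_n$, and its number of tuples is at most*

$$1+2\log_{1+\epsilon}(1+\epsilon n)\;\le\;1+\frac2\epsilon\log(1+\epsilon n).$$

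*For $n\ge1/\epsilon$, this is at most $\frac3\epsilon\log(2\epsilon n)$.*

PROOF. Lemma 1 gives the precision. The loop in Figure 1 ends with no mergeable pair, so Lemma 2 gives the size. The displayed inequality holds because $\log(1+\epsilon)\ge\epsilon$ on $[0,1]$, by concavity. If $n\ge1/\epsilon$, then $1+\epsilon n\le2\epsilon n$ and $1\le\frac1\epsilon\log(2\epsilon n)$, which gives the last claim. □

While processing $x_n$, the algorithm holds at most one tuple more than $\mathsf S(n-1)$ does. So for $n\ge1/\epsilon$ its working storage is at most $\frac4\epsilon\log(2\epsilon n)$ tuples, also within the bound of [3].

## 3. AN EXAMPLE AND PRACTICAL CONSIDERATIONS

The proof of Theorem 1 does not depend on this section. We report no experiments.

### 3.1 A Small Input

Table 1 follows the algorithm with $\epsilon=1/3$, always merging the leftmost mergeable pair.

| $n$ | $x_n$ | $\mathsf S(n)$ | $\mathsf L(n)$ |
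|---|---|---|---|
| 1 | 50 | (50,1,1) | [**50**] |
| 2 | 20 | (20,1,2) (50,1,1) | [**20**] [**50**] |
| 3 | 70 | (20,1,2) (50,1,1) (70,1,3) | [**20**] [**50**] [**70**] |
| 4 | 80 | (50,2,1) (70,1,3) (80,1,4) | [20 **50**] [**70**] [**80**] |
| 5 | 30 | (30,1,5) (50,2,1) (70,1,3) (80,1,4) | [**30**] [20 **50**] [**70**] [**80**] |
| 6 | 60 | (30,1,5) (50,2,1) (70,2,3) (80,1,4) | [**30**] [20 **50**] [60 **70**] [**80**] |
| 7 | 90 | (50,3,1) (70,2,3) (80,2,4) | [30 20 **50**] [60 **70**] [**80** 90] |

**Table 1: The summary and the line, with stored values in bold.**

The line ceases to be sorted at time 5, when 30 is placed before the discarded observation 20. At time 7 the largest error is $2\le 7/3$, on the query for rank 1.

### 3.2 Update Time

One merge per observation is enough: the **while** in Figure 1 may be replaced by **if**. Proposition 1 and both lemmas are unaffected. A step without a merge satisfies the hypothesis of Lemma 2, and a step with a merge leaves the size unchanged. Since the size bound increases with $n$, Theorem 1 follows by induction.

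An adjacent pair is mergeable from time $\min(b,b')+(w+w'-1)/\epsilon$ onward, and this key does not depend on $n$. Keep the tuples in a balanced search tree ordered by value, and the adjacent pairs in a second tree ordered by this key. Each insertion or merge changes $O(1)$ entries, so an update takes $O(\log(s+1))$ worst-case time.

### 3.3 Recovering Rank Bounds

The summary in [3] also holds the minimum, the maximum, and rank bounds satisfying $r_{\max}(v_i)-r_{\min}(v_{i-1})\le2\epsilon n$. For $\epsilon\le1/2$ and $n\ge1/\epsilon$, we can supply all of these within the original space bound.

Run our algorithm with precision $\epsilon/2$, and keep the minimum and maximum separately. Put $e=\lfloor\epsilon n/2\rfloor$ and $R_i=w_1+\dots+w_i$. Applying Lemma 1 to the two ends of the $i$th block gives the valid bounds

$$r_{\min}(v_i)=R_i-e,\qquad r_{\max}(v_i)=R_{i-1}+1+e.$$

Then $r_{\max}(v_i)-r_{\min}(v_{i-1})=2e+1\le2\epsilon n$. The minimum and maximum have ranks $1$ and $n$, so the corresponding differences at the two ends are at most $e$. The number of values kept is at most

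$$3+\frac4\epsilon\log\Bigl(1+\frac{\epsilon n}2\Bigr)\le\frac{11}{2\epsilon}\log(2\epsilon n).$$

## 4. CONCLUDING REMARKS

The Greenwald–Khanna bound follows from one rule: a stored value may absorb a younger neighbor as long as its weight stays within one plus $\epsilon$ times its age. By [2], the resulting space is asymptotically optimal among deterministic comparison-based summaries.

We have not tried to find the best leading constant. Our argument also does not cover the greedy variant used in the experiments of [3], which merges without regard to age. Lemma 2 depends on the older value always being the one that survives.

## 5. REFERENCES

[1] S. Assadi, N. Joshi, M. Prabhu, and V. Shah. Generalizing Greenwald-Khanna streaming quantile summaries for weighted inputs. In *ICDT*, 2023. arXiv:2303.06288.

[2] G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. In *ACM PODS*, 2020.

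[3] M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. In *ACM SIGMOD*, pages 58–66, 2001.

[4] E. Gribelyuk, P. Sawettamalya, H. Wu, and H. Yu. Simple & optimal quantile sketch: Combining Greenwald-Khanna with Khanna-Greenwald. In *ACM PODS*, 2024. doi:10.1145/3651610.

[5] M. Gupta, M. Singhal, and H. Wu. Optimal quantile estimation: beyond the comparison model. arXiv:2404.03847, 2024.

[6] Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. In *IEEE FOCS*, 2016. arXiv:1603.05346.

[7] G. S. Manku and R. Motwani. Approximate frequency counts over data streams. In *VLDB*, pages 346–357, 2002.

[8] G. S. Manku, S. Rajagopalan, and B. G. Lindsay. Approximate medians and other quantiles in one pass and with limited memory. In *ACM SIGMOD*, pages 426–435, 1998.

[9] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12:315–323, 1980.
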